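# FMEM with Unknown Distributions: Locally Minimax Estimation for Longitudinal Functional Responses

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper sets out to determine how accurately the fixed-effect functions of a functional mixed effects model (FMEM) can be estimated when the laws of the random effects and of the visit-level deviations are unknown. We consider independent subjects with identically distributed bounded designs, boundedly many visits, and noisy curves on a dense grid. The latent processes need slightly more than two moments and a mean-square Hölder exponent above 1/2. We construct an estimator from the factorization of the conditional characteristic function and prove its weak convergence in the supremum norm. Its limiting covariance never exceeds that of the refined estimator of Zhu et al. (2019), or of any estimator whose influence function is linear in the errors, and it can be smaller by an arbitrary factor. Suppose also that, with positive probability, the random-effect design keeps full rank when any one visit is removed, and that the latent characteristic functions vanish on no open set. Then the undersmoothed estimator attains the exact asymptotic minimax risk over shrinking weak neighborhoods, for every bounded continuous bowl-shaped loss. We also justify wild bootstrap confidence bands. All results are asymptotic.

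*Key words and phrases:* Characteristic function; functional response; local asymptotic minimax; mixed effects; weak convergence.

## 1. Introduction

Longitudinal imaging studies record a curve, such as a diffusion profile along a fiber tract, at each of a few visits by each subject. Functional mixed effects models split such curves into covariate effects, subject effects and visit-level deviations (Guo, 2002; Morris and Carroll, 2006; Greven et al., 2010). Zhu et al. (2019) estimate the coefficient function $\beta(s)$ by local linear regression, weighted with the inverse covariance of the visits at location $s$. Their Theorem 1 gives a Gaussian limit process under more than four moments, and shows that the weighting reduces the variance.

That theorem leaves three questions open. (i) Can the limiting covariance be reduced further? The model asserts that the latent processes are independent, and covariance weighting uses only part of this information. (ii) What is the smallest attainable risk? (iii) Can one estimator attain it without knowing the latent laws, which live on a function space and may be discrete or heavy-tailed?

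Work on efficiency in related models has concentrated on second moments. Loewinger et al. (2025) allow working correlations across both visits and locations, with theory for a fixed basis and grid. Guha Niyogi, Zhong and Zhou find the best estimator in a class of local linear moment estimators. Cheng, Honda and Li (2016) treat scalar longitudinal responses and attain the efficiency bound under normality. Bastian (2026) calibrates bands for a functional mean under slightly more than two moments, but does not address efficiency.

For scalar regression with independent errors, the gain from the shape of the error law is classical (Bickel, 1982; Newey, 1988). A mixed model has two unknown laws, and they are observed only through convolutions that depend on the design. Their identification and estimation are studied by Kotlarski (1967), Horowitz and Markatou (1996), Arellano and Bonhomme (2012) and, for characteristic functions with zeros, Evdokimov and White (2012). Botosaru and Powell (2026) obtain an efficiency bound for random coefficient panels relative to given conditional moments, and explicitly not relative to all restrictions of the model. We know of no answer to (ii) and (iii) for general random-slope designs with boundedly many visits, even for scalar responses.

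We answer (i) in Theorem 1 and Section 4, assuming identically distributed bounded designs, more than two moments and mean-square smoothness. We answer (ii) and (iii) in Theorem 2, in the sense of minimax risk over shrinking weak neighborhoods. That theorem also needs undersmoothing, a rank condition on the design, and characteristic functions that vanish on no open set. Its main step shows that an explicit countable list of restrictions uses all the information in the model: every direction orthogonal to the list can be reproduced by a parametric submodel arbitrarily near the truth, with almost no additional Fisher information.

## 2. FMEM with Unknown Distributions

### 2.1 Model Setup

For subjects $i\le n$, visits $j\le T_i$ and grid points $s_1,\dots,s_M\in[0,1]$, we observe

$$y_{ij}(s_m)=x_{ij}^T\beta(s_m)+z_{ij}^Tb_i(s_m)+e_{ij,G}(s_m)+e_{ij,L}(s_m).\tag{2.1}$$

Let $X_i$ and $Z_i$ be the $p_x\times T_i$ and $p_z\times T_i$ matrices with columns $x_{ij}$ and $z_{ij}$. The designs $W_i=(T_i,X_i,Z_i)$ are identically distributed. The $b_i$ and $e_{ij,G}$ are centered continuous processes with unknown laws $F_b$ and $F_e$. The measurement errors $e_{ij,L}(s_m)$ are centered, with a law that does not depend on $(i,j)$. All designs, processes and measurement errors are mutually independent. We drop the index $i$ for a generic subject.

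Let $U(s)$ be the vector with entries $z_j^Tb(s)+e_{j,G}(s)$. Put $\Sigma(s)=E\{U(s)U(s)^T\mid W\}$ and $\Omega=E(XX^T)$. The influence functions of least squares and of the refined estimator of Zhu et al. (2019) are

$$\xi(s)=\Omega^{-1}XU(s),\qquad \tilde\xi(s)=[E\{X\Sigma(s)^{-1}X^T\}]^{-1}X\Sigma(s)^{-1}U(s).$$

The limiting covariance in their Theorem 1 is $R(s,s')=E\{\tilde\xi(s)\tilde\xi(s')^T\}$.

### 2.2 Estimation Procedure

The procedure has four steps.

- Step (I): Smooth the curves and fit least squares.
- Step (II): Express the two latent characteristic functions as ratios.
- Step (III): Form statistics that estimate zero under the model.
- Step (IV): Subtract from least squares its regression on these statistics.

**Step (I).** Let $Sy(s)=\sum_m k_m(s)y(s_m)$ be the local linear smoother with kernel $K$ and bandwidth $h$. Put $\hat y_i=Sy_i$, $\hat\Omega=n^{-1}\sum_iX_iX_i^T$, and

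$$\hat\beta(s)=\hat\Omega^{-1}n^{-1}\sum_iX_i\hat y_i(s),\qquad \hat\xi_i(s)=\hat\Omega^{-1}X_i\{\hat y_i(s)-X_i^T\hat\beta(s)\}.$$

All estimators are set to zero if $\hat\Omega$ is singular.

**Step (II).** List the rationals in $[0,1]$ as $s_1^*,s_2^*,\dots$, and fix $d\ge1$. A bar denotes evaluation at $s_1^*,\dots,s_d^*$, so $\bar U$ is a $T\times d$ matrix. Let $Y_i$ be the corresponding matrix for $\hat y_i$. A dot denotes the entrywise inner product, and $u_j$ is the $j$th row of a matrix $u$.

Call a law $Q$ of $(W,Y)$ a *model law* if $Y=X^T\beta^\circ+Z^Tb^\circ+e^\circ$, where $\beta^\circ$ is constant and $b^\circ$ and $e^\circ$ are centered and square integrable. We require that $W$, $b^\circ$ and the rows of $e^\circ$ be independent, and that these rows have a common law. Since $S$ is linear, $(W_i,Y_i)$ has a model law for every $n$.

For any $Q$, write $Q[\cdot]$ for expectation and let $V=Y-X^TQ[XX^T]^{-1}Q[XY]$. Under a model law,

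$$\phi_W(u):=E(e^{\mathrm iu\cdot V}\mid W)=\phi_b(Zu)\prod_{j\le T}\phi_e(u_j),\tag{2.2}$$

where $\phi_b$ and $\phi_e$ are the characteristic functions of $b^\circ$ and of a row of $e^\circ$. We construct pairs $(D,N)$ of functions, depending on $Q$, with $N=D\phi$ under every model law. Keeping numerator and denominator separate avoids division near the zeros of $\phi$.

Let $\mathcal E$ be the open set of designs for which $z_1,\dots,z_T$ span $\mathbb R^{p_z}$ after any one of them is deleted. On $\mathcal E$, let $c\in\mathbb R^T$ be the shortest vector with $c_1=1$ and $Zc=0$. Put $\omega=1/|c|$ on $\mathcal E$ and $\omega=0$ elsewhere, and let $Q_\omega[\cdot]=Q[\omega\,\cdot]/Q[\omega]$. Fix a smooth even function $\chi\le1$ that equals one on $[-1/2,1/2]$, is positive on $(-1,1)$ and vanishes elsewhere.

With $\sigma=2Q_\omega[(1+|V_1|^2)^{1/2}]$, the first pair is

$$D_e^1(t)=\chi(\sigma|t|),\qquad N_e^1(t)=D_e^1(t)\exp\left\{\int_0^1\frac{\mathrm it\cdot Q_\omega[c^TV\,e^{\mathrm iat\cdot V_1}]}{Q_\omega[e^{\mathrm iat\cdot V_1}]}\,da\right\}.\tag{2.3}$$

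Where $D_e^1(t)>0$, the denominator is within $1/2$ of one. Elsewhere $N_e^1(t)=0$.

Each later pair has the form

$$\Big(Q_\omega E_\zeta\big[|\mathsf N|^2\big],\ \ Q_\omega E_\zeta\big[e^{\mathrm iu\cdot V}\,\mathsf D\operatorname{conj}(\mathsf N)\big]\Big).\tag{2.4}$$

Here $E_\zeta$ integrates over a standard normal $T\times d$ matrix $\zeta$. The factor $\mathsf D$ is a product of earlier $D$ functions, and $\mathsf N$ is the same product of $N$ functions. For $l=1,2,\dots$ we alternate between two updates.

(a) The pair $(D_b^l,N_b^l)(v)$ is (2.4) with $u=Z^+v+(I-Z^+Z)\zeta$ and $\mathsf D=\prod_jD_e^l(u_j)$. Here $Z^+$ is the Moore–Penrose inverse, so $Zu=v$.

(b) The pair $(D_e^{l+1},N_e^{l+1})(t)$ is $\chi\{|t|/(l+1)\}$ times (2.4), with $u_1=t$, $u_j=\zeta_j$ for $j\ge2$, and $\mathsf D=D_b^l(Zu)\prod_{j\ge2}D_e^l(u_j)$.

**Step (III).** Let $f$ range over the indicators that $T$ has a given value and $(X,Z)$ lies in a box with rational corners. Let $u$ range over rational matrices of the matching size. For all $d$ and $l$, consider the entries of

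$$Q[f(W)V]\tag{2.5}$$

and the real and imaginary parts of

$$Q\Big[f(W)\Big\{e^{\mathrm iu\cdot V}D_b^l(Zu)\prod_jD_e^l(u_j)-N_b^l(Zu)\prod_jN_e^l(u_j)\Big\}\Big].\tag{2.6}$$

We set (2.6) to zero if $Q[\omega]=0$. Enumerate these functionals once and for all as $\Phi_1,\Phi_2,\dots$, in such a way that $\Phi_a$ uses $d,l\le a$. Put $\Phi=(\Phi_1,\dots,\Phi_J)^T$.

Let $\mathbb Q_n$ be the empirical law of the $(W_i,Y_i)$ and $\delta_i$ the point mass at subject $i$. Compute

$$\hat\Phi=\Phi(\mathbb Q_n),\qquad \hat\psi_i=\frac{d}{dt}\Phi\{(1-t)\mathbb Q_n+t\delta_i\}\Big|_{t=0+}.$$

**Step (IV).** For a ridge parameter $\lambda>0$, the final estimator is

$$\check\beta(s)=\hat\beta(s)-\hat H(s)\hat\Phi,\qquad \hat H(s)=\Big\{\frac1n\sum_i\hat\xi_i(s)\hat\psi_i^T\Big\}\Big\{\frac1n\sum_i\hat\psi_i\hat\psi_i^T+\lambda I\Big\}^{-1}.\tag{2.7}$$

**Remark 1:** Formula (2.3) is a Kotlarski-type identity. The alternation in (2.4) resembles smooth backfitting (Mammen, Linton and Nielsen, 1999), but here it serves to enlarge the range of known frequencies. The vectors $\hat\psi_i$ are infinitesimal jackknife values. Reaching efficiency through many characteristic-function restrictions goes back to Feuerverger and McDunnough (1981). Carrasco and Florens (2000) regularize the covariance of infinitely many restrictions.

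### 2.3 Computational Complexity

Steps (I) and (IV) are linear regressions, and no step requires nonlinear optimization. Step (II) involves Gaussian integrals in dimension $Td$, so direct quadrature has a cost exponential in $d$. Our theory treats these integrals as exact and lets $J$ grow very slowly. The estimator shows what is attainable asymptotically, and we make no claim about its finite-sample performance.

## 3. Theoretical Results

Write $\|\cdot\|_\infty$ for the supremum norm and $\mathcal G(0,R)$ for the centered Gaussian law with covariance $R$. The relation $R_1\preceq R_2$ means that $R_2-R_1$ is a nonnegative definite kernel.

### 3.1 Assumptions

(A.1) The grid consists of the equally spaced quantiles of, or an independent random sample from, a continuous positive density on $[0,1]$. The kernel $K$ is a symmetric Lipschitz density supported on $[-1,1]$.

(A.2) $T$, $X$ and $Z$ are bounded, and $\Omega$ is nonsingular.

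(A.3) $\beta$ is twice continuously differentiable.

(A.4) For some $r>2$ and $\gamma\in(1/2,1]$,

$$L(F_b,F_e):=E\|b\|_\infty^r+E\|e_G\|_\infty^r+\sup_{s\ne s'}\frac{E|b(s)-b(s')|^2+E|e_G(s)-e_G(s')|^2}{|s-s'|^{2\gamma}}<\infty.$$

(A.5) Given the grid, $E\sup_s(Mh)^{-1}\sum_{m:|s_m-s|\le h}e_L(s_m)^2\le\kappa_n$ for some constants $\kappa_n\ge1$. For a random grid this need only hold with probability tending to one. Moreover, $M\to\infty$, $h\to0$ and $\varepsilon_n^2:=\kappa_n\log M/(Mh)\to0$.

(A.6) With $\nu=\min(n,1/h,1/\varepsilon_n)$, we have $J\to\infty$, $\lambda\to0$, $J=o(\log\log\nu)$ and $\log(1/\lambda)=o(\log\nu)$.

(A.7) $P(W\in\mathcal E)>0$.

(A.8) No finite-dimensional characteristic function of $b$ or of $e_G$ vanishes on a nonempty open set.

**Remark 2:** Zhu et al. (2019) assume more than four moments and Lipschitz paths. Their conditions give (A.4) when the Lipschitz constants are square integrable. They do not state this integrability, nor that the designs are identically distributed, and we use both. Their bound on the maximal measurement error, taken uniformly in $M$, gives $\kappa_n=O(1)$. Then (A.5) reduces to their condition $\log M=o(Mh)$. We do not need $\Sigma(s)$ to be invertible.

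**Remark 3:** Theorems 1 and 3 do not use (A.7) or (A.8). For a random intercept, (A.7) asks that a positive fraction of subjects have at least two visits. With a random slope in time, it asks for three distinct visit times. Condition (A.8) holds if the finite-dimensional laws have an exponential moment, because their characteristic functions are then analytic. It also holds for infinitely divisible laws and Gaussian scale mixtures, whose characteristic functions have no zeros, and it is preserved by independent sums. Thus bounded, Gaussian and Student processes all satisfy it. No density is assumed.

### 3.2 Asymptotics of Estimation Procedure

Let $\psi_a$ be the influence function of $\Phi_a$ at the law of $(W,\bar U)$, evaluated at $(W,\bar U)$. Let $\mathcal V$ be the closed linear span of $\psi_1,\psi_2,\dots$ in $L^2$, and let $\Pi$ be the projection onto $\mathcal V$. Define

$$\xi^*(s)=\xi(s)-\Pi\xi(s),\qquad R_*(s,s')=E\{\xi^*(s)\xi^*(s')^T\}.$$

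We call $\xi^\circ$ a *linear influence function* if, for each $s$, $\xi^\circ(s)$ is an $L^2$ limit of finite sums $\sum_kf_k(W)U(s_k')$ with square-integrable terms and

$$\sum_kE\{f_k(W)X^T\}\beta(s_k')=\beta(s)\quad\text{for all }\beta.$$

This class contains $\tilde\xi$ and allows arbitrary weighting across visits and locations. All proofs are in the Appendix.

**Theorem 1.** *Assume (A.1)–(A.6).*

*(i) We have $\big\|\sqrt n(\check\beta-S\beta)-n^{-1/2}\sum_i\xi_i^*\big\|_\infty=o_p(1)$. The smoothing bias $S\beta-\beta$ is $O_p(h^2)$ uniformly. At each $s\in(0,1)$ it equals $\frac12h^2\ddot\beta(s)\int v^2K(v)\,dv+o_p(h^2)$.*

*(ii) The process $\sqrt n(\check\beta-S\beta)$ converges weakly in $C[0,1]^{p_x}$ to $G_*\sim\mathcal G(0,R_*)$. If $nh^4\to0$, so does $\sqrt n(\check\beta-\beta)$.*

*(iii) Every linear influence function satisfies $\operatorname{cov}(\xi^\circ)=R_*+\operatorname{cov}(\xi^\circ-\xi^*)$. In particular, $R_*\preceq R$ whenever $R$ is defined.*

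The leading bias is therefore the same as in Theorem 1 of Zhu et al. (2019), while the covariance is no larger, jointly over all locations and coefficients. Section 4 shows that the gain can be arbitrarily large.

The second theorem shows that no further gain is possible. Fix $L>L(F_b,F_e)$. Let $\mathcal N_\delta$ consist of the triples $(\beta',F_b',F_e')$ such that $\|\beta'-\beta\|_{C^2}<\delta$, the laws $F_b'$ and $F_e'$ are centered and at Prokhorov distance less than $\delta$ from $F_b$ and $F_e$, and $L(F_b',F_e')<L$. The laws of the design, the grid and the measurement errors are held fixed. A loss is *bowl-shaped* if its sublevel sets are convex and symmetric about zero.

**Theorem 2.** *Assume (A.1)–(A.8) and $nh^4\to0$. For every bounded, continuous, bowl-shaped $\ell:C[0,1]^{p_x}\to[0,\infty)$,*

$$\lim_{\delta\to0}\liminf_{n\to\infty}\inf_{\beta_n^\dagger}\sup_{\mathcal N_\delta}E\,\ell\{\sqrt n(\beta_n^\dagger-\beta')\}=\lim_{\delta\to0}\limsup_{n\to\infty}\sup_{\mathcal N_\delta}E\,\ell\{\sqrt n(\check\beta-\beta')\}=E\,\ell(G_*),$$

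*where the infimum is over all estimators.*

The theorem covers truncated supremum-norm, integrated and pointwise losses. It applies to all coefficients, including the intercept and those that carry a random slope. Condition (A.8) is imposed only at the center of the neighborhood.

Efficiency is measured here over neighborhoods of distributions, in the spirit of Chamberlain (1987). We do not claim that $R_*$ always equals the bound computed from smooth submodels through the true law alone.

### 3.3 Asymptotics of Inference Procedure

Draw independent standard normal multipliers $\tau_i$ and put

$$G^\tau(s)=n^{-1/2}\sum_i\tau_i\{\hat\xi_i(s)-\hat H(s)\hat\psi_i\}.$$

For $\alpha\in(0,1)$, let $\hat C_k(\alpha)$ be the conditional $1-\alpha$ quantile of $\|G_k^\tau\|_\infty$, where $k$ indexes the coefficients.

**Theorem 3.** *Assume (A.1)–(A.6). Given the data, $G^\tau$ converges weakly in probability to $\mathcal G(0,R_*)$. Suppose also that $nh^4\to0$ and $G_{*,k}$ is not identically zero. Then*

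$$P\{\|\check\beta_k-\beta_k\|_\infty\le n^{-1/2}\hat C_k(\alpha)\}\to1-\alpha.$$

*When $R$ is defined, the limit of $\hat C_k(\alpha)$ is at most the corresponding quantile under $\mathcal G(0,R)$.*

## 4. An Example

Take two visits, a random intercept, and one covariate $x_{i1}=x_{i2}=x_i$ that equals $\pm1$ with equal probabilities. Let $b(s)=\epsilon_0s$ and $e_{j,G}(s)=\epsilon_j$, where $\epsilon_0,\epsilon_1,\epsilon_2$ are independent with a common absolutely continuous density $p$. Suppose that $p$ has mean zero, variance one, a finite moment of order $r>2$ and finite Fisher information $I_p=\int p'^2/p$. Suppose also that its characteristic function vanishes on no interval.

**Proposition 1.** *In this model $R(s,s')=ss'+1/2$, every linear influence function has covariance at least $R$, and $R_*=R/I_p$.*

For Laplace scores $I_p=2$, so the covariance is halved. For standardized gamma scores with shape $k>2$, $I_p=k/(k-2)$, which is unbounded as $k\downarrow2$. Both families have all moments. The limiting band is narrower by the factor $I_p^{-1/2}$, whereas no choice of working covariance gives any gain in this design.

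## Bibliography

Arellano, M. and Bonhomme, S. (2012), "Identifying distributional characteristics in random coefficients panel data models," *Review of Economic Studies*, 79, 987–1020.

Bastian, P. (2026), "Fair confidence bands for rough functional data," arXiv:2612.14908.

Bickel, P. J. (1982), "On adaptive estimation," *Annals of Statistics*, 10, 647–671.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y., and Wellner, J. A. (1993), *Efficient and Adaptive Estimation for Semiparametric Models*, Baltimore: Johns Hopkins University Press.

Botosaru, I. and Powell, J. L. (2026), "Moments of random coefficients in short panels," arXiv:2608.31085.

Carrasco, M. and Florens, J.-P. (2000), "Generalization of GMM to a continuum of moment conditions," *Econometric Theory*, 16, 797–834.

Chamberlain, G. (1987), "Asymptotic efficiency in estimation with conditional moment restrictions," *Journal of Econometrics*, 34, 305–334.

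Cheng, M.-Y., Honda, T., and Li, J. (2016), "Efficient estimation in semivarying coefficient models for longitudinal/clustered data," *Annals of Statistics*, 44, 1988–2017.

Evdokimov, K. and White, H. (2012), "Some extensions of a lemma of Kotlarski," *Econometric Theory*, 28, 925–932.

Fan, J. and Gijbels, I. (1996), *Local Polynomial Modelling and Its Applications*, London: Chapman and Hall.

Feuerverger, A. and McDunnough, P. (1981), "On the efficiency of empirical characteristic function procedures," *Journal of the Royal Statistical Society, Series B*, 43, 20–27.

Greven, S., Crainiceanu, C., Caffo, B., and Reich, D. (2010), "Longitudinal functional principal component analysis," *Electronic Journal of Statistics*, 4, 1022–1054.

Guha Niyogi, P., Zhong, P.-S., and Zhou, X. J., "Functional varying-coefficient model under heteroskedasticity with application to DTI data," *Statistica Sinica*, doi:10.5705/ss.202023.0366.

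Guo, W. (2002), "Functional mixed effects models," *Biometrics*, 58, 121–128.

Horowitz, J. L. and Markatou, M. (1996), "Semiparametric estimation of regression models for panel data," *Review of Economic Studies*, 63, 145–168.

Jourdain, B. and Tse, A. (2021), "Central limit theorem over non-linear functionals of empirical measures with applications to the mean-field fluctuation of interacting diffusions," *Electronic Journal of Probability*, 26.

Kotlarski, I. (1967), "On characterizing the gamma and the normal distribution," *Pacific Journal of Mathematics*, 20, 69–76.

Loewinger, G., Levis, A. W., Cui, E., and Pereira, F. (2025), "Fast penalized generalized estimating equations for large longitudinal functional datasets," arXiv:2506.20437.

Mammen, E., Linton, O., and Nielsen, J. (1999), "The existence and asymptotic properties of a backfitting projection algorithm under weak conditions," *Annals of Statistics*, 27, 1443–1490.

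Morris, J. S. and Carroll, R. J. (2006), "Wavelet-based functional mixed models," *Journal of the Royal Statistical Society, Series B*, 68, 179–199.

Reiter, H. and Stegeman, J. D. (2000), *Classical Harmonic Analysis and Locally Compact Groups*, 2nd ed., Oxford: Clarendon Press.

van der Vaart, A. W. and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

Zhu, H., Chen, K., Luo, X., Yuan, Y., and Wang, J.-L. (2019), "FMEM: Functional mixed effects models for longitudinal functional responses," *Statistica Sinica*, 29, 2007–2033.

## Appendix

### Preliminaries

Residuals do not depend on $\beta$, so neither does $\check\beta-S\beta$. We take $\beta=0$ when studying it. Write $\mathbb P_n$ for the sample average and $\mathbb G_n=\sqrt n(\mathbb P_n-E)$.

Positive constants $C$ and $c_0$ may change from line to line. The symbol $\Lambda$ denotes any quantity bounded by $\exp(C^J)$. By (A.6), $\Lambda$ and $1/\lambda$ are at most $\nu^{o(1)}$. The bounds in Lemmas 1, 3 and 4 are uniform over latent laws with $L(F_b,F_e)\le L$.

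We use the standard properties of local linear weights under (A.1), $h\to0$ and $\log M=o(Mh)$; see Fan and Gijbels (1996). The weights reproduce linear functions and vanish for $|s_m-s|>h$. Each window contains at most $CMh$ points, and

$$|k_m(s)|\le \frac{C}{Mh},\qquad |k_m(s)-k_m(s')|\le \frac{C|s-s'|}{Mh^2}.$$

Also $h^{-2}\sum_mk_m(s)(s_m-s)^2\to\int v^2K(v)\,dv$ for interior $s$. Taylor's formula then gives the bias statements in Theorem 1. For a random grid these properties hold in probability, and we condition on the grid.

If a process $A$ satisfies $E|A(s)-A(s')|^2\le C|s-s'|^{2\gamma}$, dyadic chaining gives a continuous version with

$$E\sup_{|s-s'|\le a}|A(s)-A(s')|^2\le Ca^{2\gamma-1}.\tag{B.1}$$

Such processes form a tight family if $E|A(0)|^2$ is bounded. They also satisfy $E\|SA-A\|_\infty^2\le Ch^{2\gamma-1}$.

**Lemma 1.** *For independent copies $e_{i,L}$ of the measurement error vector and constants $a_i$, $E\|\sum_ia_iSe_{i,L}\|_\infty^2\le C\varepsilon_n^2\sum_ia_i^2$.*

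*Proof.* Take a net of mesh $M^{-3}$ in $[0,1]$. Symmetrize over $(i,m)$ and apply the maximal inequality for Rademacher sums. The expected squared maximum over the net is at most

$$C\log M\sum_ia_i^2\,E\sup_s\sum_mk_m(s)^2e_L(s_m)^2\le C\varepsilon_n^2\sum_ia_i^2.$$

Between net points each weight changes by at most $CM^{-2}$, and $\sum_mEe_L(s_m)^2\le CM\kappa_n$. By Cauchy–Schwarz, the remainder contributes at most $C\kappa_nM^{-2}\sum_ia_i^2$. ∎

### Properties of the restrictions

**Lemma 2.** *Under a model law, $N_b^l=D_b^l\phi_b$ and $N_e^l=D_e^l\phi_e$ for all $l$, and every $\Phi_a$ vanishes. Suppose also that (A.7) holds and that the zero sets of $\phi_b$ and $\phi_e$ have empty interior. Then $D_b^l$ and $D_e^l$ are positive on any given ball for all large $l$.*

*Proof.* Since $Zc=0$, $c_1=1$ and the errors are centered,

$$E(\mathrm i\,c^TVe^{\mathrm it\cdot V_1}\mid W)=\phi_b(z_1t)\nabla\phi_e(t),\qquad E(e^{\mathrm it\cdot V_1}\mid W)=\phi_b(z_1t)\phi_e(t).$$

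The integrand in (2.3) is therefore the logarithmic derivative of $a\mapsto\phi_e(at)$. Hence $N_e^1=D_e^1\phi_e$.

In (2.4), induction and (2.2) show that $\phi_W(u)\mathsf D$ equals $\mathsf N$ times the omitted factor, which is $\phi_b(v)$ or $\phi_e(t)$. This proves the two identities, and (2.6) vanishes by (2.2). The entries of (2.5) vanish because $E(V\mid W)=0$.

For positivity, fix a design $w_0\in\mathcal E$ in the support of $W$, with matrix $Z_0$ and contrast $c$. We repeatedly use the following fact: the preimage of a closed nowhere dense set under a surjective affine map is closed and nowhere dense.

Suppose $D_e^l>0$ on $\{|t|<\rho_l\}$, which holds for $\rho_1=1/\sigma$. Let $O_l=\{Z_0u:\max_j|u_j|<\rho_l\}$. This set is open and contains a ball about zero of radius proportional to $\rho_l$.

Take $v\in O_l$. For all designs near $w_0$, the fiber $\{u:Zu=v\}$ meets $\{\max_j|u_j|<\rho_l\}$. By the definition of $\mathcal E$, each map $u\mapsto u_j$ from the fiber is onto. So $\prod_jN_e^l(u_j)\ne0$ on a nonempty relatively open part of the fiber, and $D_b^l(v)>0$.

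Next put $\varkappa=1/\max_j|c_j|$ and take $|t|<\rho_{l+1}:=\min\{(1+\varkappa)\rho_l,l+1\}$. Let $u_1=t$ and $u_j=\varkappa c_jt/(1+\varkappa)$ for $j\ge2$. Then $|u_j|<\rho_l$ for $j\ge2$, and $Z_0u=z_1t/(1+\varkappa)\in O_l$. Both properties persist for nearby designs and nearby $u_2,\dots,u_T$.

The map $(u_2,\dots,u_T)\mapsto Zu$ is onto. Thus, for each nearby design, $\mathsf N\ne0$ on a nonempty open set, and $D_e^{l+1}(t)>0$. Finally, $\rho_l\to\infty$. ∎

We now extend $\Phi_a$ to signed measures with finite norm $\|Q\|=\int(1+|Y|)\,d|Q|$. If $P(W\in\mathcal E)=0$, only (2.5) needs to be considered. We make three changes:

- Replace the inverses of $Q[XX^T]$ and $Q[\omega]$ by smooth compactly supported functions that agree with the inverses near the true values.
- Replace the reciprocal of the denominator in (2.3) by a smooth compactly supported function equal to $1/z$ on $\{|z-1|\le1/2\}$.
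- Multiply $D_e^1$ by $\chi(|t|)$.

These changes have no effect on probability measures whose two design moments are near the true values. They therefore alter the estimator with probability tending to zero.

**Lemma 3.** *Let $a\le J$.*

*(i) On $\{\|Q\|\le C\sqrt J\}$, the first three Fréchet derivatives of $\Phi_a$ have norm at most $\Lambda$ and act on each argument by integration. In particular, for a probability measure $Q$ in this ball, the influence function $\psi_a(o;Q)=\Phi_a'(Q)(\delta_o-Q)$ at $o=(W,Y)$ is bounded by $\Lambda(1+|Y|)$.*

*(ii) Let $(W,Y)\sim Q$ and $(W,Y')\sim Q'$, with $\|Y\|_{L^r}\le C\sqrt J$ and $\|Y-Y'\|_{L^2}\le1$. Then*

$$\|\psi_a(W,Y;Q)-\psi_a(W,Y';Q')\|_{L^2}\le\Lambda\|Y-Y'\|_{L^2}^{1-2/r}.$$

*Proof.* The functional is computed in at most $CJ$ steps. Each has the form $\vartheta_k=Q[\Theta_k(\cdot,\vartheta_{<k})]$ or $\vartheta_k=\Theta_k(\vartheta_{<k})$. The values are vectors, or continuous functions on balls of radius at most $CJ$ with the supremum norm. The $D$ and $N$ functions vanish on the boundary of their balls and are extended by zero.

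The first steps compute the least squares coefficient, $\sigma$, and the two averages in (2.3) on the unit ball. These values and their first three derivatives in $Q$ are bounded by a polynomial in $J$. The pair $(D_e^1,N_e^1)$ is a smooth function of them, and its corresponding bounds are $\exp(CJ^C)$.

Every later integrand is built from at most $C$ earlier factors and possibly $e^{\mathrm iu\cdot V}$, and it vanishes unless $|u|\le CJ$. By the product rule, each such step raises the current bound to a fixed power at most. After $CJ$ steps the bound is $\exp(C^J)$. Differentiating the steps also shows that the derivatives are integrals in each argument. This proves (i).

For an averaging step, the influence functions obey

$$\dot\vartheta_k(o)=\Theta_k(o,\vartheta_{<k})-\vartheta_k+Q[\partial\Theta_k(\cdot,\vartheta_{<k})]\,\dot\vartheta_{<k}(o).$$

The other steps obey the ordinary chain rule. Put $\Delta=|Y-Y'|+|Y|\min(1,|Y-Y'|)$. The data enter the integrands only through $Y$, $(1+|V_1|^2)^{1/2}$, $e^{\mathrm iu\cdot V}$ and $Ve^{\mathrm it\cdot V_1}$. So $\Theta_k$ and $\partial\Theta_k$ change by at most $\Lambda\Delta$ when $Y$ is replaced by $Y'$. On the ranges found above, they are Lipschitz in $\vartheta_{<k}$ with constant $\Lambda(1+|Y|)$.

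By induction, the values $\vartheta_k$ under $Q$ and $Q'$ differ by at most $\Lambda E\Delta$. Their influence functions differ by at most $\Lambda\{\Delta+(1+|Y|+|Y'|)E\Delta\}$. Hölder's inequality gives $\|\Delta\|_{L^2}\le C\sqrt J\|Y-Y'\|_{L^2}^{1-2/r}$, which proves (ii). ∎

Put $\psi=(\psi_1,\dots,\psi_J)^T$. The next proof replaces one observation at a time, a device used for nonlinear functionals by Jourdain and Tse (2021).

**Lemma 4.** $|\sqrt n\hat\Phi-\mathbb G_n\psi|+(\mathbb P_n|\hat\psi-\psi|^2)^{1/2}=O_p(\nu^{-c_0})$.

*Proof.* Fix $a\le J$. Let $Q$ be the law of $O_i=(W_i,Y_i)$, and put $\mu_i=\delta_{O_i}-Q$ and $Q_i=Q+n^{-1}\sum_{k\le i}\mu_k$. Then $E\|\mu_i\|^2\le CJ$ and $Q_n=\mathbb Q_n$.

Let $1_i$ indicate the event $n^{-1}\sum_{k\le i}\|\mu_k\|\le E\|\mu_1\|+1$. Chebyshev's inequality gives $P(1_n=0)\le CJ/n$. When $1_i=1$, the measures $Q_0,\dots,Q_i$ lie in the ball of Lemma 3.

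Let $\Psi$ be a functional whose first two derivatives are bounded by $\Lambda'$ on this ball, and whose first derivative acts by integration. When $1_i=1$, Taylor's formula gives

$$\Big|\Psi(Q_i)-\Psi(Q)-\frac1n\sum_{k\le i}1_{k-1}\Psi'(Q_{k-1})\mu_k\Big|\le\frac{\Lambda'}{n^2}\sum_{k\le i}\|\mu_k\|^2.\tag{B.2}$$

The sum on the left is a martingale. The right side has mean at most $CJ\Lambda'/n$, and it is at most $CJ\Lambda'$ when $1_i=1$. Hence $E[1_i|\Psi(Q_i)-\Psi(Q)|^2]\le CJ^2\Lambda'^2/n$.

Apply this bound at time $i-1$, conditionally on $O_i$, to $\Psi(\cdot)=\Phi_a'(\cdot)\mu_i$ with $\Lambda'=\Lambda\|\mu_i\|$. We obtain

$$E\big[1_{i-1}|\{\Phi_a'(Q_{i-1})-\Phi_a'(Q)\}\mu_i|^2\big]\le\Lambda/n.\tag{B.3}$$

Now use (B.2) with $\Psi=\Phi_a$. We have $\Phi_a(Q)=0$ by Lemma 2, and the terms in (B.3) are martingale differences. So, on $\{1_n=1\}$, $\hat\Phi_a$ differs from $\mathbb P_n\psi_a(\cdot;Q)$ by a remainder with expected absolute value at most $\Lambda/n$.

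For the jackknife values, let $Q^{(i)}=\mathbb Q_n-\mu_i/n$. By symmetry, (B.3) holds with $Q^{(i)}$ in place of $Q_{i-1}$ and $1_n$ in place of $1_{i-1}$. Replacing $Q^{(i)}$ by $\mathbb Q_n$ changes $\Phi_a'(Q^{(i)})\mu_i$ by at most $\Lambda\|\mu_i\|^2/n$. The root mean square of these changes is at most $\Lambda n^{-3/2}\sum_i\|\mu_i\|^2$.

The $a$th entry of $\hat\psi_i$ is $\Phi_a'(\mathbb Q_n)\mu_i$ minus its average over $i$. Its root mean square distance from $\psi_a(O_i;Q)$ thus has expectation at most $\Lambda n^{-1/2}$ on $\{1_n=1\}$.

Finally, $\|Y_i-\bar U_i\|_{L^2}\le C\sqrt J(h^\gamma+\varepsilon_n)$. By Lemma 3(ii), the centered variables $\psi_a(O;Q)$ and $\psi_a$ differ by at most $\Lambda\nu^{-c_0}$ in $L^2$. Summing all bounds over $a\le J$ and using $\Lambda\le\nu^{o(1)}$ completes the proof. ∎

### Proof of Theorem 1

Apply (B.1) and Lemma 1, the latter conditionally on the designs. They give

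$$\|\sqrt n\hat\beta-\mathbb G_n\xi\|_\infty+(\mathbb P_n\|\hat\xi-\xi\|_\infty^2)^{1/2}=O_p(\nu^{-c_0}).\tag{B.4}$$

The entries of $\psi\psi^T$ and $\xi(s)\psi^T$ have $L^{r_0}$ norm at most $\Lambda$, where $r_0=\min(r/2,2)>1$. By the von Bahr–Esseen inequality, their centered sample means have expected absolute value at most $\Lambda n^{1/r_0-1}$. A net of mesh $a$, (B.1) and Cauchy–Schwarz then give

$$E\sup_s|(\mathbb P_n-E)\xi(s)\psi^T|\le\Lambda(a^{-1}n^{1/r_0-1}+a^{\gamma-1/2}).$$

Take $a$ to be a small negative power of $n$, and put $H(s)=E\{\xi(s)\psi^T\}(E\psi\psi^T+\lambda I)^{-1}$. With Lemma 4, (B.4) and $1/\lambda\le\nu^{o(1)}$, we get $\|\hat H-H\|_\infty=O_p(\nu^{-c_0})$. Also $\|H\|_\infty\le\Lambda/\lambda$ and $\mathbb G_n\psi=O_p(\Lambda)$. Therefore, uniformly in $s$,

$$\sqrt n(\check\beta-S\beta)=\mathbb G_n(\xi-\Pi_n\xi)+o_p(1),\qquad \Pi_ng:=E(g\psi^T)(E\psi\psi^T+\lambda I)^{-1}\psi.\tag{B.5}$$

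The operator $\Pi_n$ is self-adjoint on $L^2$ and lies between zero and the identity. It solves a ridge problem, so for every finitely supported sequence $(\theta_a)$ and all large $n$,

$$\|g-\Pi_ng\|_{L^2}^2\le\Big\|g-\sum_a\theta_a\psi_a\Big\|_{L^2}^2+\lambda\sum_a\theta_a^2.\tag{B.6}$$

Since $\Pi_ng\in\mathcal V$, Pythagoras' theorem gives $\Pi_ng\to\Pi g$. Thus $\mathbb G_n(\Pi_n\xi-\Pi\xi)$ tends to zero in probability at each $s$. Both operators are contractions, so (B.1) makes the convergence uniform. This proves (i). The central limit theorem and (B.1), applied to $\mathbb G_n\xi^*$, prove (ii).

The influence function of an entry of (2.5) is $f(W)U_j(s)-E\{f(W)x_j^T\}\xi(s)$, with $s$ rational. By density and mean-square continuity, this variable lies in $\mathcal V$ for all $s$ and all bounded $f$ vanishing on $\{T<j\}$. Truncation extends the conclusion to $f(W)U(s)-E\{f(W)X^T\}\xi(s)$, for every matrix function $f$ with $f(W)U(s)\in L^2$ and $f(W)X^T\in L^1$.

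Summing such terms shows that the entries of $\xi^\circ(s)-\xi(s)$ lie in $\mathcal V$. The same then holds for $\xi^\circ(s)-\xi^*(s)$. Since $\xi^*$ is orthogonal to $\mathcal V$, (iii) follows. ∎

### Directions orthogonal to the restrictions

Reweighting a model law by a function of $W$ gives another model law. Lemma 2 therefore implies $E(\psi_a\mid W)=0$, and so $E(\xi^*\mid W)=0$. From here on, $\phi_b$ and $\phi_e$ are the characteristic functions of $\bar b$ and $\bar e_G$.

**Lemma 5.** *Assume (A.2), (A.4), (A.7) and (A.8). Let $g\in L^2$ be orthogonal to $\mathcal V$, with $E(g\mid W)=0$. Fix $d$ and $\rho>0$, and put $\eta=E(g\bar\xi)$. There are real signed measures $\mu_b$ and $\mu_e$, each with total mass zero, first moment zero and $\int(1+|x|)^{r/2}d|\mu|<\infty$, whose Fourier transforms $A_b$ and $A_e$ have the following property. Almost surely, for all $u$ with $|Zu|\le\rho$ and $\max_j|u_j|\le\rho$,*

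$$\begin{aligned}E(ge^{\mathrm iu\cdot\bar U}\mid W)={}&\mathrm i(\eta\cdot Xu)\phi_W(u)+A_b(Zu)\prod_j\phi_e(u_j)\\&+\phi_b(Zu)\sum_jA_e(u_j)\prod_{j'\ne j}\phi_e(u_{j'}).\end{aligned}\tag{B.7}$$

*Proof. Step 1: continuous solutions.* Write $\Gamma_W(u)$ for the left side of (B.7). Differentiate the functionals at the law of $(W,\bar U)$, in the direction of the signed measure $E[g\,1\{(W,\bar U)\in\cdot\}]$. This measure has mass zero and finite norm. Denote the derivatives by dots. The least squares coefficient has derivative $\eta$, and $\dot\Phi_a=E(g\psi_a)=0$.

Let $\mathsf D$ and $\mathsf N$ be the two products in (2.6). The indicators $f$ determine conditional expectations, so

$$\{\Gamma_W(u)-\mathrm i(\eta\cdot Xu)\phi_W(u)\}\mathsf D+\phi_W(u)\dot{\mathsf D}-\dot{\mathsf N}=0.$$

Outside one null set of designs, this holds for all $l$ and all rational $u$. By continuity it holds for all $u$.

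Fix a design $w\in\mathcal E$ outside the null set, with $E(g^2\mid W=w)<\infty$. Choose $\rho'>2\rho$ so large that, for this design, $\{Zu:\max_j|u_j|<\rho'\}$ contains $\{|v|\le2\rho\}$. By Lemma 2, we can choose $l$ so that $\mathsf D>0$ whenever $\max_j|u_j|<\rho'$, for every design in the bounded range of $W$. Put

$$A_b=\frac{\dot N_b^l-\phi_b\dot D_b^l}{D_b^l},\qquad A_e=\frac{\dot N_e^l-\phi_e\dot D_e^l}{D_e^l}.$$

These functions are continuous, and the quotient rule gives (B.7) for $\max_j|u_j|<\rho'$.

*Step 2: regularity.* Let $\mathcal A$ be the algebra of Fourier transforms of complex measures with $\int(1+|x|)^{r/2}d|\mu|<\infty$. It contains $C_c^\infty$. It is preserved by affine substitutions and by integrating out variables against a function in $C_c^\infty$. We use Wiener's lemma for polynomial weights (Reiter and Stegeman, 2000): if $\phi\in\mathcal A$ is nonzero at a point, then $1/\phi$ agrees near that point with a member of $\mathcal A$.

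Both $\phi_b$ and $\phi_e$ belong to $\mathcal A$. So does $\Gamma_w$, by Cauchy–Schwarz.

Fix $|t_0|<\rho'$. As in Lemma 2, there are $u_2,\dots,u_T$ of norm less than $\rho'$ such that $\phi_b(Zu)\prod_{j\ge2}\phi_e(u_j)\ne0$ at $u_1=t_0$. Near this point, with $u_1=t$, equation (B.7) reads

$$\frac{\Gamma_w(u)}{\phi_b(Zu)\prod_{j\ge2}\phi_e(u_j)}=A_e(t)+\phi_e(t)\Big\{\mathrm i\eta\cdot Xu+\frac{A_b}{\phi_b}(Zu)+\sum_{j\ge2}\frac{A_e}{\phi_e}(u_j)\Big\}.$$

Integrate over $u_2,\dots,u_T$ against a smooth probability density with small support. The left side becomes a function of $t$ that is locally in $\mathcal A$.

The integral of the braces is infinitely differentiable in $t$. Indeed, $Zu=\sum_{j\ge2}z_j(u_j-c_jt)$, so translating the $u_j$ in the term containing $A_b$ moves its dependence on $t$ into the smooth density. Hence $A_e$ is locally in $\mathcal A$ on $\{|t|<\rho'\}$.

For $|v_0|<2\rho$, choose $u^0$ with $Zu^0=v_0$, $\max_j|u_j^0|<\rho'$ and $\prod_j\phi_e(u_j^0)\ne0$. Solving (B.7) for $A_b(v)$ along $u=u^0+Z^+(v-v_0)$ shows that $A_b$ is locally in $\mathcal A$ near $v_0$. Since $r/2>1$, both functions are continuously differentiable.

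*Step 3: normalization.* At $u=0$, (B.7) gives $A_b(0)+TA_e(0)=0$ almost surely. Orthogonality to the influence functions of (2.5) gives $E(g\bar U\mid W)=X^T\eta$. Differentiating (B.7) at zero therefore gives

$$\nabla A_b(0)\cdot Zu+\sum_j\nabla A_e(0)\cdot u_j=0\quad\text{for all }u.$$

So (B.7) is unchanged if, for both subscripts, we replace $A(t)$ by $A(t)-\{A(0)+\nabla A(0)\cdot t\}\phi(t)$. The new functions vanish at zero together with their gradients. The equation is also preserved by replacing $A(t)$ with $\{A(t)+\operatorname{conj}A(-t)\}/2$.

Finally, multiply both functions by smooth even cutoffs that equal one on the closed ball of radius $\rho$ and are supported in the open ball of radius $2\rho$. By a partition of unity, the products belong to $\mathcal A$. The corresponding measures have all the stated properties. ∎

### Proof of Theorem 2

**Upper bound.** It suffices to consider sequences of triples in $\mathcal N_{\delta_n}$ with $\delta_n\to0$. Their smoothing bias is $O(h^2)=o(n^{-1/2})$. Expansion (B.5) holds along such a sequence, with $\xi$, $\psi$ and $\Pi_n$ computed under the $n$th law.

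Couple the latent processes so that they converge almost surely, keeping the same $W$. The bounded $r$th moments give convergence in $L^2$. So each $\xi(s)$ converges in $L^2$ to its value under the true law. By Lemma 3(ii), applied with a fixed $J$, so does each $\psi_a$.

Apply (B.6) to a fixed linear combination of values of $\xi$, let $n\to\infty$, and then minimize over $(\theta_a)$. This shows that every subsequential limit $R'$ of $\operatorname{cov}(\xi-\Pi_n\xi)$ satisfies $R'\preceq R_*$. Such limits exist because the kernels are bounded and equicontinuous.

The processes $\mathbb G_n(\xi-\Pi_n\xi)$ are tight by (B.1). Their summands have $r$th moments at most $n^{o(1)}$, so Lyapunov's condition holds. Along the subsequence, the estimation error therefore converges to $\mathcal G(0,R')$. Anderson's inequality bounds the limiting risk by $E\ell(G_*)$.

**Lower bound.** Fix $\delta,\delta'>0$. We construct a parametric submodel inside $\mathcal N_\delta$.

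*Step 1: finite rank.* Let $B$ be the Bernstein operator of order $k$, so that $BA(s)$ is the mean of $A$ at a $\mathrm{Binomial}(k,s)/k$ point. It contracts the supremum norm. Couple the binomials monotonically in $s$ and use the inequalities of Minkowski and Jensen. This shows that applying $B$ to $b$ and $e_G$ does not increase $L(F_b,F_e)$.

Take $k$ so large that $\beta$ and the laws of $Bb$ and $Be_G$ form a member of $\mathcal N_\delta$. Take $d$ so large that $s_1^*,\dots,s_d^*$ include $0,1/k,\dots,1$. Then $B$ acts linearly on barred quantities.

Call a pair of centered laws on $\mathbb R^{p_z\times d}$ and $\mathbb R^d$ *admissible* if their images under $B$ satisfy the conditions defining $\mathcal N_\delta$. The laws of $\bar b$ and $\bar e_G$ are admissible. The range of $B$ is a finite-dimensional space of polynomials, so admissibility is an open condition on centered laws in the Wasserstein distance of order $r$.

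Let $g_1,\dots,g_m$ be an orthonormal basis for the span of the entries of $\bar\xi^*$. If $m=0$, then $BG_*=0$ and the bound in Step 4 is trivial. Otherwise put $\eta_a=E(g_a\bar\xi)=E(g_a\bar\xi^*)$. Then $\bar\xi^*=\sum_a\eta_ag_a$. If $\theta$ is standard normal in $\mathbb R^m$, it follows that $B\sum_a\theta_a\eta_a$ has the law of $BG_*$.

*Step 2: smoothing.* Let $K_b$ and $K_e$ be probability densities on the two spaces, each the square of a real even function with Fourier transform in $C_c^\infty$. They are positive almost everywhere, have all moments and have finite Fisher information. Their Fourier transforms have compact support.

Scale them so that their convolutions $p_b$ and $p_e$ with the laws of $\bar b$ and $\bar e_G$ are admissible. Let $\rho$ bound the supports of their Fourier transforms.

Apply Lemma 5 to each $g_a$, and extend the resulting triples $(\eta,\mu_b,\mu_e)$ linearly to $g=\sum_a\theta_ag_a$. For now take $|\theta|=1$. Put $\dot p_b=\mu_b*K_b$ and $\dot p_e=\mu_e*K_e$. Given $W$, consider the signed density

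$$\dot p_b(b)\prod_jp_e(e_j)+p_b(b)\sum_j\{\dot p_e(e_j)-(x_j^T\eta)\cdot\nabla p_e(e_j)\}\prod_{j'\ne j}p_e(e_{j'}).\tag{B.8}$$

Let $Y^0=\bar U+Z^Tb'+e'$, where $b'\sim K_b$ and the rows $e_j'\sim K_e$ are independent of each other and of everything else. Let $p^0$ be the conditional density of $Y^0$ given $W$.

The image of (B.8) under $(b,e)\mapsto Z^Tb+e$ has Fourier transform equal to the right side of (B.7) times $\hat K_b(Zu)\prod_j\hat K_e(u_j)$. This last factor vanishes outside the range of (B.7). So the transform equals $E(ge^{\mathrm iu\cdot Y^0}\mid W)$ for every $u$, and the image is

$$E(g\mid W,Y^0=y)\,p^0(y).\tag{B.9}$$

*Step 3: square-integrable scores.* The ratios $\dot p/p$ need not be square integrable, so we add a small mixture component. For either subscript, take a symmetric probability measure $\tilde q$ with finite $r$th moment that dominates a positive multiple of $(1+|x|)^{-r/2}|\mu|$ for each basis element. Such a measure exists by Lemma 5. With $q=\tilde q*K$, Cauchy–Schwarz gives

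$$\int\frac{\dot p^2}{q}\le\int\Big(\frac{d\mu}{d\tilde q}\Big)^2d\tilde q\le C\int(1+|x|)^{r/2}d|\mu|<\infty.$$

Put $p^\pi=(1-\pi)p+\pi q$ and $\mathsf s=(1-\pi)\dot p/p^\pi$. For small $\pi>0$, the pair $(p_b^\pi,p_e^\pi)$ is admissible. In $L^2(p^\pi)$, the function $\mathsf s$ is orthogonal to constants and linear functions. Since $p>0$ almost everywhere, dominated convergence gives

$$\pi\int\mathsf s^2p^\pi\le\int\frac{\dot p^2}{q}\,\frac{\pi q}{p^\pi}\longrightarrow0\qquad(\pi\to0).\tag{B.10}$$

Under the latent laws $p_b^\pi$ and $p_e^\pi$, put $Y^\pi=Z^Tb+e$ and

$$\mathsf S=\mathsf s_b(b)+\sum_j\{\mathsf s_e(e_j)-(x_j^T\eta)\cdot\nabla\log p_e^\pi(e_j)\}.$$

We claim that, uniformly over $|\theta|=1$,

$$\|E(\mathsf S\mid W,Y^\pi)\|_{L^2}\le1+o(1)\qquad(\pi\to0).\tag{B.11}$$

For a signed density $\dot p$ and a density $p$, use the norm $(\int\dot p^2/p)^{1/2}$. It is multiplicative over tensor products, and it does not increase when both measures are pushed forward by the same map. Multiply $\mathsf S$ by the joint latent density. Expand every factor $p^\pi$ and $\nabla p^\pi$ into its two mixture components.

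The terms containing no $q$ add up to $(1-\pi)^{T+1}$ times (B.8). The conditional density of $Y^\pi$ is at least $(1-\pi)^{T+1}p^0$. By (B.9), these terms contribute at most $\|g\|_{L^2}=1$ to (B.11).

There are boundedly many other terms, and each contains a factor $\pi q$ or $\pi\nabla q_e$. Relative to $p^\pi$, the factors $(1-\pi)p$ and $\pi q$ have norms at most $1$ and $\sqrt\pi$. Convolution does not increase Fisher information, so $(1-\pi)\nabla p_e$ and $\pi\nabla q_e$ have norms at most $C$ and $C\sqrt\pi$, where $C$ depends on $K_e$. Each term contains at most one factor $(1-\pi)\dot p$, whose norm is $o(\pi^{-1/2})$ by (B.10). Every such term therefore has norm $o(1)$, which proves (B.11).

*Step 4: the submodel.* Fix a small $\pi$. In $L^2(p^\pi)$, bounded functions are dense in the orthogonal complement of the constants and linear functions, because this closed subspace has finite codimension. Replace the scores of the basis elements by bounded approximations $\mathsf s_{b,a}$ and $\mathsf s_{e,a}$ in that complement. We can arrange that the square of the left side of (B.11) is at most $1+\delta'$.

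For $\theta$ near zero, give the finite-dimensional latent variables $b$ and $e_j$ the centered densities

$$p_b^\pi\Big(1+\sum_a\theta_a\mathsf s_{b,a}\Big),\qquad p_e^\pi\Big(1+\sum_a\theta_a\mathsf s_{e,a}\Big).$$

Use $Bb$ and $Be_j$ as the latent processes, and let $\beta_\theta=\beta+B\sum_a\theta_a\eta_a$. These triples lie in $\mathcal N_\delta$. The data (2.1) can be generated, without knowing $\theta$, from independent copies of

$$\Big(W,\ X^T\sum_a\theta_a\eta_a+Z^Tb+e\Big).\tag{B.12}$$

The tilts are bounded and $p_e^\pi$ has finite Fisher information. Hence the law of $(W,b,X^T\sum_a\theta_a\eta_a+e)$ is differentiable in quadratic mean at zero, with score $\mathsf S$ in direction $\theta$. Measurable images inherit this differentiability, with the conditional expectation as score (Bickel et al., 1993, Appendix A.5). So (B.12) has information at most $(1+\delta')I_m$.

Give the statistician an additional independent Gaussian observation per subject, chosen to make the information exactly $(1+\delta')I_m$. This cannot increase the minimax risk.

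We use the local asymptotic minimax theorem in the following form (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose a parametric model is differentiable in quadratic mean with nonsingular information $\mathcal I$, and the Banach-valued target is affine with linear part $\mathcal L$. Then the asymptotic minimax risk over any neighborhood of the parameter is at least $E\ell(\mathcal L\theta)$, with $\theta\sim N(0,\mathcal I^{-1})$, for continuous bowl-shaped $\ell$.

By Step 1, this bound is $E\ell\{(1+\delta')^{-1/2}BG_*\}$. Let $\delta'\to0$ and $k\to\infty$. Since $BG_*\to G_*$ uniformly almost surely, the lower bound is $E\ell(G_*)$ for every $\delta>0$. Together with the upper bound, this proves both equalities. ∎

### Proof of Theorem 3

The argument for (B.4) also gives $n^{-1/2}\sum_i\tau_i(\hat\xi_i-\xi_i)=o_p(1)$ uniformly. Here we apply (B.1) and Lemma 1 with $\tau_iX_i$ in place of $X_i$, and use $n^{-1/2}\sum_i\tau_iX_iX_i^T=O_p(1)$.

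The multiplier sum of $\hat\psi-\psi$ has conditional second moment $\mathbb P_n|\hat\psi-\psi|^2$, which Lemma 4 controls. The bounds on $H$, $\hat H-H$ and $\Pi_n\xi-\Pi\xi$ from the proof of Theorem 1 now give, uniformly,

$$G^\tau=n^{-1/2}\sum_i\tau_i\xi_i^*+o_p(1).$$

The process $\xi^*$ satisfies the central limit theorem in $C[0,1]^{p_x}$. Its Gaussian multiplier sum therefore has the same limit conditionally, in probability (van der Vaart and Wellner, 1996, Theorem 2.9.6).

The norm of a nonzero centered Gaussian element of $C[0,1]$ has a continuous distribution function that is strictly increasing on $[0,\infty)$. So $\hat C_k(\alpha)$ converges to the corresponding quantile, and Theorem 1(ii) gives the coverage. The last assertion follows from Theorem 1(iii) and Anderson's inequality. ∎

### Proof of Proposition 1

The matrix $\Sigma(s)$ is exchangeable and $X=x(1,1)$. Hence $\tilde\xi(s)=\xi(s)=x\{\epsilon_0s+(\epsilon_1+\epsilon_2)/2\}$, which gives $R$. Also $E\{U(s')\xi(s)\mid W\}=X^TR(s',s)$. Thus $\xi^\circ-\xi$ is orthogonal to $\xi$ for every linear influence function, and $\operatorname{cov}(\xi^\circ)\succeq R$.

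Put $\varphi=-p'/p$, $g_1=x\varphi(\epsilon_0)$ and $g_2=x\{\varphi(\epsilon_1)+\varphi(\epsilon_2)\}$. These are the scores for adding multiples of $s$ and of $1$ to $\beta$. Since $\int(1+|y|)|p'(y)|\,dy<\infty$, the two paths are differentiable in the norm of Lemma 3. Every $\Phi_a$ vanishes along them, so $g_1$ and $g_2$ are orthogonal to $\mathcal V$.

Let $\xi^\dagger(s)=(sg_1+g_2/2)/I_p$, which has covariance $R/I_p$. It remains to show that $\xi(s)-\xi^\dagger(s)\in\mathcal V$.

Take $g$ orthogonal to $\mathcal V$. Functions of $W$ are orthogonal to both $\mathcal V$ and $\xi-\xi^\dagger$, so we may assume $E(g\mid W)=0$. Write $E\{g\xi(s)\}=a_1s+a_2$. Multiply (B.7) by $x$ and take expectations. The terms with $A_b$ and $A_e$ drop out because $Ex=0$. Since $\rho$ is arbitrary,

$$E(gx\,e^{\mathrm iu\cdot\bar U})=\mathrm i\,\eta\cdot(u_1+u_2)\,E(e^{\mathrm iu\cdot\bar U})\quad\text{for all }u.$$

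Integration by parts shows that $a_1g_1+a_2g_2$ satisfies the same identity. For $d\ge2$, $\bar U$ determines $(\epsilon_0,\epsilon_1,\epsilon_2)$, so $E(gx\mid\bar U)=x(a_1g_1+a_2g_2)$. Since $x\xi^\dagger(s)$ is a function of $\bar U$, we get $E\{g\xi^\dagger(s)\}=a_1s+a_2=E\{g\xi(s)\}$. Hence $\xi^*=\xi^\dagger$ and $R_*=R/I_p$. ∎
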